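# The Exact Worst-Case Cost of Channel Estimation Error for BPSK Linear Codes and Gaussian-Shaped Lattice Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Link adaptation in MIMO-OFDM systems selects a code using frame error rates (FERs) measured with a perfectly known channel, while a real decoder works with an estimate. In this paper we determine the resulting loss in the worst case over two classes of codes, for Gaussian noise and exact minimum-distance decoding. Take any binary linear code sent with BPSK over parallel subchannels with gains $h_k$, and decode it with estimates $\hat h_k$. Its FER is at most its maximum-likelihood FER on known subchannels with SNRs $|h_k|^2-|h_k-\hat h_k|^2$, whenever these numbers are nonnegative. A matrix version holds on MIMO channels for every lattice code with dithered Gaussian shaping. Both inequalities hold at every block length and every FER, with no multiplicative constant. With one free scale parameter, they give all guarantees of this form that are valid for the whole class. In particular, a relative estimation error $\delta<1$ costs a BPSK linear code at most a factor $1/(1-\delta^2)$ in power. For general binary codes, no factor below $(1+\delta/2)^2$ suffices. The proofs rest on a new comparison inequality for Gaussian processes on abelian groups.

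## I. Introduction

Adaptive modulation and coding picks the fastest scheme whose FER on the current channel meets a target. Over a frequency-selective channel the FER of a practical code has no usable formula, so it is simulated or learned. Daniels, Caramanis and Heath [2] learn the selection rule from ordered post-processing SNRs. Yun and Caramanis [1] do so with a reward-weighted support vector machine and prove consistency. They assume that the receiver knows the channel, and they leave open how much an estimation error degrades performance. The question is difficult because a wrong estimate moves every decision boundary of the decoder. The resulting FER is not one of the quantities that was simulated.

For random codebooks the effect is well understood. Achievable rates under imperfect channel knowledge are given in [3]–[5], and error exponents and finite-length refinements are surveyed in [6]. These results show that some code tolerates the mismatch. They do not apply to the code fixed by a standard.

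For a fixed code, the usual tools are pairwise error probabilities and their Chernoff bounds [7], [8], combined by a union bound. For long codes above the cutoff rate the union bound is typically uninformative. Gallager-type bounds [9] reach further, but they also bound the FER by a distance spectrum, and not by the true FER on a known channel. For lattices, rescaling and Anderson's inequality [10] do compare true FERs, with a loss of first order in the error. Regev and Stephens-Davidowitz [11] show that linearly deforming a Voronoi cell and recomputing it give the same Gaussian mass to first order. That is an infinitesimal statement about one lattice. We know of no earlier second-order bound that is uniform over codes.

In this paper we prove such a bound in sharp form. Let $P_C(h,\hat h)$ be the FER of a binary linear code $C$ with BPSK, true gains $h$ and estimates $\hat h$. Let $P_C(\gamma)$ be its maximum-likelihood (ML) FER at a known SNR vector $\gamma$. We show that

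$$P_C(h,\hat h)\le P_C\big(|h|^2-|h-\hat h|^2\big)\tag{1}$$

whenever the vector on the right, formed subchannel by subchannel, is nonnegative.

For a Gaussian-shaped lattice code $\Lambda$ on a known MIMO channel $H$, the optimal FER is a function $P_\Lambda(I+H^\top H)$. If the decoder uses $\hat H=H-E$, we show that its FER is at most

$$P_\Lambda\big(I+H^\top H-E^\top E-\hat H^\top EE^\top\hat H\big),\tag{2}$$

whenever this matrix is positive definite. Both corrections are quadratic in the error, and neither depends on the code or its length.

These bounds are cases of an exact characterization, Theorem 4. A mismatched receiver does at least as well as a given matched one on all binary linear codes if and only if it does so on repetition codes. For lattices, rank one plays the same role. The proof uses the Gaussian interpolation of Plackett [12] and Slepian [13], Prékopa's theorem [14], and a change of measure combined with a symmetry, in the spirit of Nishimori [15]. The new step is an identity that determines the sign of each term in the interpolation, even though the two covariances are not ordered.

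Section II sets up the two models and shows by an example that linearity is needed. Section III proves the comparison inequality and the characterization. Section IV applies them to estimation error, zero forcing and link adaptation. Section V states what remains open.

## II. Decoding with an Estimated Channel

### A. System Model

Throughout, the channel and its estimate are fixed during a packet, and ties in the decoder count as errors. For a random estimate that is independent of the data and of the noise on the data, the results apply conditionally on the channel and the estimate. We write $Q$ for the standard normal tail function and $\preceq$ for the positive semidefinite order.

*1) Binary codes:* There are $N$ parallel subchannels with gains $h\in\mathbb C^N$. A code $C\subseteq\mathbb F_2^n$ has equiprobable codewords and sends bit $i$ on subchannel $k(i)$. This assignment is arbitrary, and we regard it as part of the code. The receiver sees

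$$y_i=h_{k(i)}(-1)^{c_i}+z_i,\qquad z_i\sim\mathcal{CN}(0,1)\ \text{independent},$$

and minimizes $\sum_i|y_i-\hat h_{k(i)}(-1)^{c_i}|^2$ over $c\in C$. Its FER is $P_C(h,\hat h)$. For $\gamma\in[0,\infty)^N$ we put $P_C(\gamma)=P_C(\sqrt\gamma,\sqrt\gamma)$.

If $C$ is linear, symmetry lets us assume that the zero word was sent. The statistics $L_i=\mathrm{Re}(\hat h_{k(i)}^*y_i)$ are then independent with laws $\mathcal N(\mu_{k(i)},\nu_{k(i)}/2)$, where

$$\mu_k=\mathrm{Re}(\hat h_k^*h_k),\qquad \nu_k=|\hat h_k|^2 .$$

Decoding succeeds exactly when

$$\sum_{i:\,c_i=1}L_i>0\quad\text{for all }c\in C\setminus\{0\}.\tag{3}$$

For real $s$ we have the identity

$$2s\mu_k-s^2\nu_k=|h_k|^2-|h_k-s\hat h_k|^2 .\tag{4}$$

*2) Lattice codes:* We write one OFDM symbol in real coordinates as $y=HX+Z$. Here $X\in\mathbb R^d$ collects all subcarriers and streams, $Z$ is standard Gaussian, and the transmit power is absorbed into $H$. A packet has $\ell$ symbols. Every matrix acts on a packet symbol by symbol, so we write $H$ also for $I_\ell\otimes H$.

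A lattice is a nonzero discrete subgroup $\Lambda\subset\mathbb R^{d\ell}$, of any rank. We use dithered Gaussian shaping [16]. The packet $X$ is standard Gaussian, its coset $X+\Lambda$ is a dither known at both ends, and the message is the position of $X$ in the coset. The receiver minimizes

$$\|y-\hat Hx\|^2+\|x\|^2\tag{5}$$

over the coset. For $\hat H=H$ this is the maximum a posteriori rule, known as MMSE lattice decoding [17].

Let $E=H-\hat H$. The value of (5) at $X+\lambda$ minus its value at $X$ is $\lambda^\top W\lambda-2\langle\lambda,U\rangle$, where

$$W=I+\hat H^\top\hat H,\qquad U=\hat H^\top(EX+Z)-X .$$

The vector $U$ is centered Gaussian with covariance

$$\Sigma=\hat H^\top\hat H+(\hat H^\top E-I)(\hat H^\top E-I)^\top .$$

This matrix is positive definite, since $\hat Hv=0$ implies $v^\top\Sigma v=\|v\|^2$. Expanding gives

$$2W-\Sigma=I+H^\top H-E^\top E-\hat H^\top EE^\top\hat H .\tag{6}$$

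For arbitrary positive definite $W$ and $\Sigma$, we therefore define

$$P_\Lambda(W,\Sigma)=\mathbb P\big(\langle\lambda,U\rangle\ge\tfrac12\lambda^\top W\lambda\ \text{ for some }\lambda\in\Lambda\setminus\{0\}\big),\quad U\sim\mathcal N(0,\Sigma),\tag{7}$$

and $P_\Lambda(B)=P_\Lambda(B,B)$. When $E=0$ we have $W=\Sigma=I+H^\top H$, so the FER on a known channel is $P_\Lambda(I+H^\top H)$.

### B. A First-Order Loss: An Example

The matched decoder is optimal, so one might expect a small mismatch to cause only a second-order loss for any code. Uniformly over codes, this is false.

*Example 1:* Fix $0<\delta<1$ and $1\le t<1+\delta/2$. Two subchannels have a common gain, and their estimates are $1+\delta$ and $1-\delta$ times the truth. For any $h>0$ we construct binary codes whose ML FER at gain $h$ tends to 0, while their mismatched FER at gain $th$ tends to 1.

A block is a word of weight one and length $2J$, with $J$ positions on each subchannel. Every bit is repeated $n_0$ times. Put $a=h\sqrt{2n_0}$ and $J=\lceil e^{9a^2/8}\rceil$, and let $n_0\to\infty$. Combining the repetitions gives independent unit-variance Gaussian statistics. At gain $h$ their mean is $a$ at the position of the one and $-a$ elsewhere. The ML decoder picks the largest.

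Let $T$ be the statistic of the true position and $T'$ any other. The convex set $\{T'\ge T\ge a/2\}$ has squared distance $5a^2/2$ from the mean $(a,-a)$. The ML block error probability is therefore at most

$$Q(a/2)+2Je^{-5a^2/4}\le 5e^{-a^2/8}.$$

At gain $th$ the means are $\pm ta$, and the mismatched decoder weights the two halves by $1+\delta$ and $1-\delta$. Let $\kappa=(1+\delta)/(1-\delta)$. The condition $t<1+\delta/2$ is equivalent to $\kappa(3/2-t)>t-1/2$. Hence there is $u\in(0,3/2-t)$ with $r:=t-\kappa u\in(0,1/2)$.

With probability $1/2$ the true position lies in the second half. In that case some statistic of the first half exceeds $ua$ with probability tending to 1, because $\sqrt{2\ln J}\ge3a/2$. Independently, $T<\kappa ua$ with probability $Q(ra)$. These events force an error, so the block error probability is at least $Q(ra)/3$ for large $a$. The product of $\lfloor e^{\beta a^2}\rfloor$ blocks, with $r^2/2<\beta<1/8$, has both claimed limits.

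Thus no power margin below $(1+\delta/2)^2$ protects all binary codes, and a proof of (1) has to use linearity.

## III. Comparing Mismatched and Matched Decoders

We first find the condition that the simplest codes impose on any guarantee. We then show that the same condition suffices for all linear and lattice codes.

### A. Repetition Codes and Rank-One Lattices

*Lemma 1:* (a) Let $\gamma\in(0,\infty)^N$. If $P_C(h,\hat h)\le P_C(\gamma)$ for every repetition code $C$, then for some $s>0$

$$\gamma_k\le|h_k|^2-|h_k-s\hat h_k|^2\quad\text{for all }k.\tag{8}$$

(b) Let $W,\Sigma,B$ be positive definite $d\times d$ matrices. If $P_\Lambda(W,\Sigma)\le P_\Lambda(B)$ for every $\ell$ and every lattice of rank one, then for some $s>0$

$$B\preceq2sW-s^2\Sigma .\tag{9}$$

*Proof:* In case (a), let the code place $n_k$ bits on subchannel $k$, and put

$$\mu=\sum_k n_k\mu_k,\qquad \nu=\sum_k n_k\nu_k,\qquad g=\sum_k n_k\gamma_k .$$

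Codes of length one show that every $\mu_k$, and hence every $\nu_k$, is positive. The two FERs are $Q(\mu\sqrt{2/\nu})$ and $Q(\sqrt{2g})$, so $\mu^2/\nu\ge g$. By homogeneity and continuity, this holds for every probability vector $(n_k)$.

In case (b), take $\ell=d$ and $\Lambda=\mathbb Zv$, where $v=(v_1,\dots,v_d)$ and $v_i\in\mathbb R^d$. The matrix $S=\sum_i v_iv_i^\top$ can be any positive semidefinite matrix of trace one. Put

$$\mu=\mathrm{tr}(WS),\qquad \nu=\mathrm{tr}(\Sigma S),\qquad g=\mathrm{tr}(BS).$$

Only $\lambda=\pm v$ matter in (7). The two FERs are $2Q(\mu/(2\sqrt\nu))$ and $2Q(\sqrt g/2)$, so again $\mu^2/\nu\ge g$.

In both cases $\mu,\nu,g$ are linear functions of a parameter in a compact convex set, and $\mu,\nu>0$ on that set. The ratios $\mu/\nu$ lie in a compact interval of positive numbers. Maximizing over this interval gives

$$\max_s\,(2s\mu-s^2\nu-g)=\mu^2/\nu-g\ge0 .$$

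The expression is continuous, concave in $s$ and linear in the parameter. By the minimax theorem, a single $s$ makes it nonnegative for all parameter values. This is (8), by (4), or (9). ■

The right side of (8) is the Chernoff exponent $-\ln\mathbb E e^{-2sL_i}$ of a bit on subchannel $k$, familiar from the generalized cutoff rate [7]. So (8) says that one union bound lies below another. We will show that it also orders the true error probabilities, however loose those union bounds are.

### B. Arbitrary Linear and Lattice Codes

*1) Gaussian process framework:* Let $G$ be an abelian group. A function $V$ on $G$ is a *variogram* if there is a centered Gaussian process $(\xi_c)_{c\in G}$ with

$$\xi_0=0,\qquad \mathbb E(\xi_a-\xi_b)^2=V(a-b).$$

Then $V$ is even, $V(0)=0$, and

$$\mathbb E\,\xi_a\xi_b=\tfrac12\big(V(a)+V(b)-V(a-b)\big).\tag{10}$$

Nonnegative combinations of variograms are variograms. Write $G^*=G\setminus\{0\}$. For a function $m$ on $G^*$, define

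$$\Pi(V,m)=\mathbb P\big(\xi_c<m(c)\text{ for all }c\in G^*\big).$$

In our applications $G$ is the code and $\Pi$ is the probability of correct decoding. A matched decoder has $m=V/2$.

*2) Comparison theorems:* Theorem 2 is the probabilistic inequality, and Theorem 4 translates it into a statement about codes.

*Theorem 2:* Let $V$ and $\Gamma$ be variograms on a finite abelian group $G$, or positive definite quadratic forms on $G=\mathbb Z^r$. If $4m(c)\ge V(c)+\Gamma(c)$ for all $c\in G^*$, then

$$\Pi(V,m)\ge\Pi(\Gamma,\Gamma/2).\tag{11}$$

No order between $V$ and $\Gamma$ is assumed. The proof moves along the segment from $\Gamma$ to $V$. The derivative of the success probability along it has one term for each competing codeword, and we show that every term is nonnegative.

*Proof:* Since $\Pi$ increases with $m$, we may take $m=(V+\Gamma)/4$. We first treat finite $G$.

If $\Gamma(c)=0$ for some $c\in G^*$, the right side of (11) is zero. Otherwise all thresholds on both sides are positive, so each centered Gaussian variable equals its threshold with probability zero. Add $\eta\mathbf 1\{c\ne0\}$ to both $V$ and $\Gamma$, and adjust $m$ accordingly. The added function is the variogram of $N_c-N_0$, where the $N_c$ are independent $\mathcal N(0,\eta/2)$. Both sides of (11) converge to their original values as $\eta\downarrow0$. We may therefore assume that both covariance matrices on $G^*$ are positive definite.

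Put $D=V-\Gamma$. For $0\le t\le1$, let

$$V_t=\Gamma+tD,\qquad m_t=\tfrac14(V_t+\Gamma)=\tfrac12V_t-\tfrac t4D .\tag{12}$$

Let $\varphi_t$ be the density on $\mathbb R^{G^*}$ of the process with variogram $V_t$. By (10), column $a$ of its covariance matrix and the $t$-derivative of that column are

$$k_a(b)=\tfrac12\big(V_t(a)+V_t(b)-V_t(a-b)\big),\qquad d_a(b)=\tfrac12\big(D(a)+D(b)-D(a-b)\big).$$

The distribution function and its partial derivatives are

$$F_t(u)=\int_{y>0}\varphi_t(u-y)\,dy,\qquad f_a(u)=\partial_aF_t(u)=\int_{Y_a}\varphi_t(u-y)\,dy .\tag{13}$$

Here $Y_a=\{y:\ y_a=0,\ y_b>0\text{ for }b\ne a\}$ carries Lebesgue measure in its free coordinates. If $|G|=2$, then $f_a=\varphi_t$.

Gaussian densities satisfy $\partial_t\varphi_t=\frac12\sum_{a,b}d_a(b)\,\partial_a\partial_b\varphi_t$, and their decay justifies differentiating under the integral. Since $dm_t/dt=D/4$, we obtain

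$$\frac{d}{dt}F_t(m_t)=\sum_{a\in G^*}f_a(m_t)\Big[\tfrac12\big\langle d_a,\nabla\ln f_a(m_t)\big\rangle+\tfrac14D(a)\Big].\tag{14}$$

Neither part of the bracket has a fixed sign. The next lemma links them by evaluating $f_a$ exactly at a second point.

*Lemma 3:* For every $a\in G^*$,

$$f_a\big(m_t+\tfrac t2d_a\big)=e^{-tD(a)/4}f_a(m_t).\tag{15}$$

*Proof:* With the convention $z_0=0$, define a linear map on $\mathbb R^{G^*}$ by

$$(Rz)_b=z_{a-b}-z_a .$$

It exchanges the roles of the codewords $0$ and $a$. One checks that $R^2=I$ and $(Rz)_a=-z_a$. If $\xi$ has variogram $V_t$, then so does $R\xi$. Hence $\varphi_t(Rz)=\varphi_t(z)$. On $Y_a$, the map $R$ only permutes the free coordinates. By (13),

$$f_a(Ru)=f_a(u).\tag{16}$$

Since $k_a$ is a column of the covariance matrix, $\varphi_t(z+k_a)=\varphi_t(z)\,e^{-z_a-V_t(a)/2}$. In the integral defining $f_a(u)$, the coordinate $z_a$ equals $u_a$ throughout. Therefore

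$$f_a(u+k_a)=e^{-u_a-V_t(a)/2}f_a(u).\tag{17}$$

Next, (12) gives, for every $b\in G^*$,

$$\begin{aligned}(Rm_t+k_a)_b&=m_t(a-b)-m_t(a)+\tfrac12\big(V_t(a)+V_t(b)-V_t(a-b)\big)\\&=\tfrac12V_t(b)+\tfrac t4\big(D(a)-D(a-b)\big)\\&=m_t(b)+\tfrac t2d_a(b).\end{aligned}$$

Apply (17) at $u=Rm_t$, where $u_a=-m_t(a)$, and then apply (16). The exponent is $m_t(a)-V_t(a)/2=-tD(a)/4$, which proves (15). ■

We return to the theorem. Prékopa's theorem [14] states that integrating a log-concave function over some of its variables leaves a log-concave function. The function $(u,y)\mapsto\varphi_t(u-y)$ is log-concave and $Y_a$ is convex. So the smooth positive function $f_a$ is log-concave, and $\ln f_a$ lies below its tangent at $m_t$. With Lemma 3 this gives

$$-\tfrac t4D(a)=\ln f_a\big(m_t+\tfrac t2d_a\big)-\ln f_a(m_t)\le\tfrac t2\big\langle d_a,\nabla\ln f_a(m_t)\big\rangle .$$

For $t>0$, every bracket in (14) is thus nonnegative. It follows that $F_1(m_1)\ge F_0(m_0)$, which is (11) for finite $G$.

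Now let $G=\mathbb Z^r$. The convex cone generated by the forms $\langle p,c\rangle^2$, $p\in\mathbb Z^r$, is dense in the cone of positive semidefinite forms. It therefore contains the interior of that cone. For $\Theta\in\{V,\Gamma\}$, apply this to $\Theta-\epsilon\|c\|^2$ with $\epsilon>0$ small. We get a finite sum

$$\Theta(c)=\sum_p\alpha_p\langle p,c\rangle^2,\qquad\alpha_p\ge0,$$

in which each coordinate vector has coefficient at least $\epsilon$. For odd $q$, put

$$\Theta_q(c)=\sum_p\alpha_p\frac{q^2}{\pi^2}\sin^2\frac{\pi\langle p,c\rangle}{q}.$$

This is a variogram on $\mathbb Z_q^r$, because $\Theta_q(a-b)$ is the squared distance between the images of $a$ and $b$ under the map $c\mapsto\big(\sqrt{\alpha_p}\,\frac q{2\pi}e^{2\pi i\langle p,c\rangle/q}\big)_p$. The finite case yields

$$\Pi\big(V_q,(V_q+\Gamma_q)/4\big)\ge\Pi(\Gamma_q,\Gamma_q/2).\tag{18}$$

Identify $\mathbb Z_q^r$ with the integer points of $(-q/2,q/2)^r$. On this set $\Gamma_q(c)\ge4\epsilon\|c\|^2/\pi^2$. On either side of (18), the constraint at $c$ fails with probability at most $e^{-\Gamma_q(c)/8}$. For the left side this follows from $(V_q+\Gamma_q)^2\ge4V_q\Gamma_q$. The same estimate holds for the limiting forms. So the constraints outside a large ball change each probability by an arbitrarily small amount, uniformly in $q$. Inside the ball, the finitely many covariances and positive thresholds converge, because $\Theta_q\to\Theta$ pointwise. Letting $q\to\infty$ in (18) proves (11). ■

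*Theorem 4:* (a) Let $h,\hat h\in\mathbb C^N$ and $\gamma\in(0,\infty)^N$. The inequality

$$P_C(h,\hat h)\le P_C(\gamma)\tag{19}$$

holds for every binary linear code $C$ if and only if (8) holds for some $s>0$. Moreover, for a given linear code and any $\gamma\in[0,\infty)^N$, (19) holds as soon as some $s>0$ satisfies

$$\sum_{i:\,c_i=1}\Big(|h_{k(i)}|^2-|h_{k(i)}-s\hat h_{k(i)}|^2-\gamma_{k(i)}\Big)\ge0\quad\text{for all }c\in C.\tag{20}$$

(b) Let $W,\Sigma,B$ be positive definite $d\times d$ matrices. The inequality $P_\Lambda(W,\Sigma)\le P_\Lambda(B)$ holds for every $\ell$ and every lattice $\Lambda\subset\mathbb R^{d\ell}$ if and only if (9) holds for some $s>0$.

*Proof:* Necessity is Lemma 1. For sufficiency in (a), note that (8) implies (20). Take $G=C$ and

$$\xi_c=-4s\sum_{i:\,c_i=1}\big(L_i-\mu_{k(i)}\big).$$

The difference $\xi_a-\xi_b$ involves exactly the coordinates where $a$ and $b$ differ. So the process has variogram $V$, and (3) is the event that $\xi_c<m(c)$ for all $c\ne0$, where

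$$V(c)=8s^2\sum_{i:\,c_i=1}\nu_{k(i)},\qquad m(c)=4s\sum_{i:\,c_i=1}\mu_{k(i)} .$$

The same construction with $h=\hat h=\sqrt\gamma$ and $s=1$ gives

$$1-P_C(\gamma)=\Pi(\Gamma,\Gamma/2),\qquad \Gamma(c)=8\sum_{i:\,c_i=1}\gamma_{k(i)} .$$

By (4), condition (20) reads $4m\ge V+\Gamma$, and Theorem 2 applies.

For (b), choose a basis to identify $\Lambda$ with $\mathbb Z^r$, and put $\xi_\lambda=s\langle\lambda,U\rangle$. Take

$$V(\lambda)=s^2\lambda^\top\Sigma\lambda,\qquad m(\lambda)=\tfrac s2\lambda^\top W\lambda,\qquad \Gamma(\lambda)=\lambda^\top B\lambda .$$

Then (9) gives $4m\ge V+\Gamma$, and Theorem 2 applies again. ■

Taking $s=1$ proves (1) and, by (6), also (2). Condition (20) goes further than (1). It allows some estimates to be so poor that their terms are negative, provided the other bits of each codeword compensate.

## IV. Application to MIMO-OFDM Systems

### A. Estimation Error

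*Corollary 5:* In the models of Section II-A, the following hold at every block length.

(a) Suppose $|h_k-\hat h_k|\le\delta|h_k|$ for all $k$, with $\delta<1$. Then every binary linear code satisfies

$$P_C(h,\hat h)\le P_C\big((1-\delta^2)|h|^2\big),$$

and the factor $1-\delta^2$ cannot be increased.

(b) Suppose $|h_k-\hat h_k|\le\delta$ for all $k$, and the receiver replaces each estimate of modulus below $2\delta$ by zero. Then the FER of every binary linear code is at most $P_C(\gamma)$, where $\gamma_k=|h_k|^2-\delta^2$ on the retained subchannels and $\gamma_k=0$ on the others. Every discarded subchannel has SNR below $9\delta^2$.

(c) Suppose $\|H-\hat H\|\le\delta\le1/2$ in operator norm. Then every Gaussian-shaped lattice code decoded by (5) has FER at most

$$P_\Lambda\big(\theta\,(I+H^\top H)\big),\qquad\theta=1-\delta^2(1+\delta)^2 .$$

*Proof:* The bounds in (a) and (b) follow from (20) with $s=1$. In (b), a retained subchannel has $|h_k|\ge\delta$, so $\gamma_k\ge0$. A discarded one has $|h_k|<3\delta$ and contributes zero to (20).

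For sharpness in (a), take the repetition code with one bit on each of two subchannels, and

$$h=\big(\sqrt{1+\delta},\sqrt{1-\delta}\big),\qquad \hat h=\big((1-\delta)h_1,(1+\delta)h_2\big).$$

In the notation of Lemma 1, $\mu=\nu=2(1-\delta^2)$. Hence $\mu^2/\nu=(1-\delta^2)\|h\|^2$, and equality holds.

For (c), we have $E^\top E+\hat H^\top EE^\top\hat H\preceq\delta^2W$. The triangle inequality, applied to $(v,\hat Hv)=(v,Hv)-(0,Ev)$, gives $W\preceq(1+\delta)^2(I+H^\top H)$. By (6), condition (9) holds with $s=1$ and $B=\theta(I+H^\top H)$. ■

For two codewords, the factor in (a) is the classical Kantorovich bound on the efficiency of a wrongly weighted linear statistic [18]. Part (a) shows that it governs the FER of every linear code. Table I compares it with Example 1. The last column covers a receiver that keeps the phases and rounds each $|h_k|$ to the nearest power of two.

**TABLE I.** Power margin against a relative estimation error $\delta$ (dB, rounded)

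| $\delta$ | 0.1 | 0.2 | 1/3 |
|---|---|---|---|
| Exact worst case over binary linear codes | 0.04 | 0.18 | 0.51 |
| Lower bound on the worst case over all binary codes | 0.42 | 0.83 | 1.34 |

In (c), note that $P_\Lambda(\theta B)=P_{\sqrt\theta\Lambda}(B)$. Expanding the lattice by the factor $\theta^{-1/2}=1+\delta^2/2+O(\delta^3)$ therefore gives an FER no larger than that of the original lattice on the known channel. Since the power was absorbed into $H$, the number $\delta^2$ bounds the squared estimation error multiplied by the SNR. Lapidoth and Shamai [4] found, for Gaussian random codebooks, that the error is harmless when this product is small. Part (c) gives such a statement for each individual lattice.

### B. Zero Forcing

The receiver in [1] applies zero forcing (ZF) to at most two streams. Weighting each ZF output by its post-processing SNR ignores the noise correlation between the streams. This is a mismatch even when the channel is known.

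Let $A_k$ be the complex $2\times2$ Gram matrix of subcarrier $k$, assumed invertible, and put

$$\rho_k^2=\frac{|[A_k]_{12}|^2}{[A_k]_{11}[A_k]_{22}} .$$

Let $D_k$ be the diagonal matrix of the post-processing SNRs $1/[A_k^{-1}]_{aa}$. We identify complex matrices with their real representations. Joint closest-point decoding, which minimizes $\|y-Hx\|^2$ over the coset, has FER $P_\Lambda(\bigoplus_kA_k)$.

*Corollary 6:* For every lattice, including those that code across streams and subcarriers, ZF followed by closest-point decoding with weights $D_k$ has FER at most

$$P_\Lambda\Big(\bigoplus_k(1-\rho_k^2)A_k\Big).$$

*Proof:* The ZF noise on subcarrier $k$ has covariance $A_k^{-1}$. The receiver therefore has the form (7), with blocks $W_k=D_k$ and $\Sigma_k=D_kA_k^{-1}D_k$. The formula for a $2\times2$ inverse gives $D_k=(1-\rho_k^2)\,\mathrm{diag}(A_k)$. It also shows that $\Sigma_k$ has diagonal part $D_k$, and that its off-diagonal part is $-(1-\rho_k^2)$ times that of $A_k$. Hence $2W_k-\Sigma_k=(1-\rho_k^2)A_k$, and Theorem 4(b) applies with $s=1$. ■

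### C. Link Adaptation

Following [1], let a scheme earn its rate when its FER meets the target, and nothing otherwise. Suppose that all schemes are binary linear codes with BPSK.

Assume first that the decoder's estimates have relative error at most $\delta$. By Corollary 5(a), any choice that meets the target in a simulation with perfect channel knowledge still meets it once the power is multiplied by $1/(1-\delta^2)$. This holds on each channel realization. Any selection rule, including a trained support vector machine, thus keeps at least its simulated expected reward if it makes the same choices. The margin is the same for all codes, fading laws and FER targets.

The selection may also have to be made from the estimate. Suppose $|h_k-\hat h_k|\le\delta$ and $|\hat h_k|\ge2\delta$ for all $k$. Then

$$|h_k|^2-|h_k-\hat h_k|^2=2\,\mathrm{Re}(\hat h_k^*h_k)-|\hat h_k|^2\ \ge\ (|\hat h_k|-\delta)^2-\delta^2\ \ge\ 0 .$$

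By Theorem 4(a), a scheme that meets the target at the known SNRs $(|\hat h_k|-\delta)^2-\delta^2$ meets it on every channel compatible with the estimate, with no change to the decoder. One compatible channel has SNRs $(|\hat h_k|-\delta)^2$, so no receiver can be promised more than the ML performance at those values. The two feature vectors differ by only $\delta^2$ in each coordinate, and no new training data are needed.

## V. Conclusions

For BPSK linear codes and Gaussian-shaped lattice codes in Gaussian noise, we have characterized when a mismatched decoder does at least as well as a matched decoder on a reference channel, for every code in the class. Repetition codes and rank-one lattices are the worst cases. The loss from using a channel estimate is therefore of second order in the estimation error, uniformly over the code, its length and its FER. For nonlinear binary codes the loss can be of first order.

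The results assume exact minimization of the decoding metric, as in Viterbi or sphere decoding. They do not cover iterative decoders, or the Gray-labeled bit-interleaved QAM used by the higher rates of IEEE 802.11n. The bit metrics of that modulation are not Gaussian, and Lemma 3 does not apply to them. It remains open whether a similar comparison holds there after scrambling, or for other log-concave noise laws.
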